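# Multigrid with Toeplitz coarse matrices: proof of an order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $d$-level Toeplitz matrices generated by a trigonometric polynomial comparable to $|x|^{2q}$, $q\ge2$, and multigrid methods whose coarse matrix is Toeplitz with a symbol of the same kind. We prove that the approximation property behind the V-cycle theory for matrix algebras then fails for all banded and uniformly bounded transfer operators, provided that the restriction is uniformly of full rank and the interior row sums of the prolongation are uniformly positive. Neither shift invariance nor a Galerkin condition is assumed. In the Galerkin case the two-grid factor with $\nu$ Richardson steps cannot be $o(\nu^{-1/q})$ uniformly in the size, whereas $O(\nu^{-1})$ is reached in the tau algebra.

For Galerkin projectors with a nondegenerate interior symbol and arbitrary banded boundary rows, the exponent $1/q$ requires the least order of the zeros at the mirror points to be exactly $q+1$. Any higher order reduces the exponent to at most $1/(2q)$. Both exponents are attained by V-cycles, uniformly in the number of levels: $1/(2q)$ by the Toeplitz method of Aricò and Donatelli, for every symbol in the class, and $1/q$ by the B-spline projector of order $q+1$, for sums of one-dimensional differences of order $2q$.

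**Key words** Toeplitz class – multilevel matrices – algebraic multigrid – approximation property – lower bounds

**Mathematics Subject Classification:** 65N55, 65F10, 15B05

## 1 Introduction

Multigrid methods designed from the generating function go back to Fiorentino and Serra [10]. Aricò, Donatelli and Serra Capizzano [2] proved V-cycle optimality for one-level matrix algebras, and Aricò and Donatelli [1] did so for multilevel circulant, tau and Hartley matrices. Both proofs verify the approximation property of Ruge and Stüben [17],
$$\|CGC\,w\|_A^2\le\gamma\,\|Aw\|^2\qquad\text{for all }w, \tag{1}$$
where $CGC$ is the coarse grid correction and $\gamma$ does not depend on the size. For a symbol with a zero of order $2q$ they use a projector with zeros of order $2q$ at the mirror points. Their estimates give a convergence factor $O(\nu^{-1})$ for the symmetric cycle with $\nu$ Richardson steps.

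For Toeplitz matrices, the methods of [1,2,19] cut the projector so that the Galerkin matrix is Toeplitz again, while [13] prescribes a Toeplitz coarse matrix without the Galerkin condition. Two-grid optimality and level independence are treated in [6,19]. Later symbol analyses, for other coarsening ratios, subdivision projectors and block symbols [9,7,3], work mainly with circulant models. In [1] the expectation is expressed that the tools of the algebra case will also serve for multilevel Toeplitz matrices.

We show that for $q\ge2$ this route is closed, and that the obstruction is the Toeplitz structure of the coarse matrix itself. Let $n$ be the partial dimension.

1. For banded transfer operators, subject only to the stability conditions (9), the approximation constant grows at least like a power of $n$ (Theorem 1). Every entry may be chosen freely, and the coarse Toeplitz matrix need not be the Galerkin one. For $d=1$ the power is $n^{2q-2}$, which is sharp. In the Galerkin case no bound $o(\nu^{-1/q})$ holds uniformly in $n$, in any dimension.
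2. Suppose that a Galerkin projector has a nondegenerate symbol in the interior, whose zeros at the mirror points have least order $\kappa$. Whatever its boundary rows are, for large $n$ the convergence factor is at least a constant times $1$, $\nu^{-1/q}$ or $\nu^{-1/(2q)}$, according as $\kappa\le q$, $\kappa=q+1$ or $\kappa\ge q+2$ (Theorem 2).
3. For large $n$ the symmetric Toeplitz V-cycle with the projector of [1] has factor of exact order $\nu^{-1/(2q)}$. For $f=\sum_rc_r(2-2\cos x_r)^q$, the shorter B-spline projector of order $q+1$ attains the barrier $\nu^{-1/q}$ (Theorem 3).

These results do not exclude convergence independent of $n$, which is in fact part of Theorem 3. They limit what smoothing can gain. They are close in spirit to the negative result of Serra Capizzano and Tyrtyshnikov [20] on multilevel preconditioners, but the mechanism is different. We are not aware of a published lower bound that covers all transfer operators in this way. The proof rests on the first Euler–Maclaurin correction at the boundary, which is four times larger on the coarse grid. A related difficulty is known for orthogonal boundary filters, where matching polynomial sequences calls for preconditioning or optimization [8,15]. The role of the order of the projector away from the boundary is classical; see [16].

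For the upper bounds, the closest results concern problems without full regularity. Hackbusch [11] used fractional regularity for difference equations, Bramble and Pasciak [4] proved uniform V-cycle convergence, and Brenner [5] showed that the V-cycle factor for second order problems improves with $\nu$ uniformly in the levels. Here we need the endpoint exponent, for every order and dimension. We obtain it from a discrete form of Savaré's translation argument [18] and a subspace correction estimate in the spirit of [21].

In §2 we collect properties of Toeplitz matrices, and in §3 we define the method. §4 contains the lower bounds and §5 the matching upper bounds. §6 gives concluding remarks. The lemmas are proved in the Appendix.

## 2 Multilevel Toeplitz matrices

Fix $d\ge1$ and $q\ge2$. Let $\mathcal E_q$ be the set of real $d$-variate trigonometric polynomials with $f(x)\asymp|x|^{2q}$, where $|x|$ is the distance from $x$ to $2\pi\mathbb Z^d$. It contains the symbols of [1, Theorem 2], taken without the Strang correction. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the symbols and on the parameter $b$ introduced below. The letter $\theta$ denotes such a constant in $(0,1)$ and may change from line to line.

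For a sequence $w$ on $\mathbb Z^d$ put $\hat w(x)=\sum_kw_ke^{\mathrm i\langle k|x\rangle}$. We denote by $g(D)$ the convolution that multiplies $\hat w$ by $g$. In particular $F=f(D)$, and $U_r$ is the shift that multiplies $\hat w$ by $e^{\mathrm ix_r}$. The Euclidean norm is $\|\cdot\|$, and
$$|w|_m=\big\||x|^m\hat w\big\|_{L^2},\qquad \|w\|_F^2=\langle Fw,w\rangle\asymp|w|_q^2 .$$
The matrix $A=T_n(f)$ is the section of $F$ on $\mathcal I=\{0,\dots,n-1\}^d$. Vectors on $\mathcal I$ are extended by zero, so $\|w\|_A=\|w\|_F$. We write $k=(k_1,k')$ and, for $L\ge1$,
$$N_L(w)^2=\|w\|_A^2+L^{2q}\|Aw\|^2 .$$

Recovering $w$ from $(I-U_1)^mw$ by forward substitution gives
$$\|w(k_1,\cdot)\|\lesssim(1+k_1)^{m-1/2}\,|w|_m,\qquad w\in\mathbb C^{\mathcal I},\quad m\in\{q,q+1\}. \tag{2}$$
Hence $\lambda_{\min}(A)\gtrsim n^{-2q}$. If $g$ is supported in a slab $k_1\lesssim L$, then (2) and duality give
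$$N_L(A^{-1}g)\lesssim L^q\|g\|,\qquad \|(A^{-1}g)|_{k_1\lesssim L}\|\lesssim L^{2q}\|g\|. \tag{3}$$

We shall cut off sequences that vanish for $k_1<0$ and equal $\varpi(k_1)+O(\theta^{k_1})$ for $k_1\ge0$, where $\varpi$ is a polynomial of degree less than $2q$. Since $F\varpi=0$, for a smooth function $\chi$ we have
$$F(\chi w)-\chi Fw=F(\chi\varpi)+[F,\chi](w-\varpi). \tag{4}$$
At a point $k$ with $k_1\ge0$, the first term is bounded by the derivatives of order $2q$ of $\chi\varpi$ near $k$. The second is bounded by $\theta^{k_1}$ times the gradient of $\chi$ near $k$.

On sequences that depend only on $k_1$, the operator $F$ acts through $f^\circ(t)=f(t,0,\dots,0)$. By the Fejér–Riesz theorem, $f^\circ(t)=|a(e^{\mathrm it})|^2$, where $a(z)$ is $(1-z)^q$ times a polynomial without zeros in $|z|\le1$. The semi-infinite Toeplitz matrices satisfy $T(f^\circ)=T(a)^HT(a)$, with $T(a)$ lower triangular. Define
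$$h^{(i)}=T(a)^{-1}\Big(\frac{(k+\frac12)^i}{i!}\Big)_{k\ge0},\qquad i=0,\dots,q-1 .$$

**Lemma 1** *(i) We have $T(f^\circ)h^{(i)}=0$ and*
$$h^{(i)}_k=W(\partial_k)B_i(\partial_k)\frac{k^{q+i}}{(q+i)!}+O(\theta^k). \tag{5}$$
*Here $W$ is a power series that does not depend on $i$, with $W(0)\ne0$. The series $B_i(t)=1+\varepsilon_it^2+O(t^3)$ do not depend on $f$, and*
$$\varepsilon_0=-\tfrac1{24},\qquad\varepsilon_1=\tfrac1{24},\qquad\varepsilon_i=0\quad(i\ge2).$$

*(ii) Let a sequence $u$ have root mean square $O(1)$ on $[0,3L]$, and let $T(f^\circ)u$ have root mean square at most $\delta$ on $[2L/3,3L]$. Then on $[L,2L]$ the sequence $u$ differs from a polynomial of degree less than $2q$ by $O(L^{2q}\delta+\theta^L)$ in root mean square. If the bound $\delta$ holds on $[0,3L]$, the polynomial can be taken in the span of the $q$ polynomials in* (5).

We say that $w$ has *scale* $\ell\in\{1,2,4,\dots\}$ if it is a combination of eigenvectors of $A/\|f\|_\infty$ with eigenvalues in $((2\ell)^{-2q},\ell^{-2q}]$. Only scales $\ell\lesssim n$ occur. Suppose that a seminorm satisfies $\Lambda(w)\le\alpha_\ell\|w\|_A$ on vectors of scale $\ell$. The Cauchy–Schwarz inequality then gives, for all $w$,
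$$\Lambda(w)^2\lesssim N_L(w)^2\sum_\ell\frac{\alpha_\ell^2}{1+(L/\ell)^{2q}}. \tag{6}$$
For $\alpha_\ell=\ell^{-\sigma}$ with $0<\sigma<q$, the sum is $O(L^{-2\sigma})$.

**Lemma 2** *Let $w\in\mathbb C^{\mathcal I}$ and $L\ge1$.*

*(i) For all integers $\tau\ge1$, $\|(U_r^\tau-I)w\|_F^2\lesssim(\tau/L)N_L(w)^2$. In particular $|w|_{q+1}\lesssim L^{-1/2}N_L(w)$.*

*(ii) If $\zeta(k)=\zeta_0(k/n)$ for a fixed $\zeta_0\in C_c^\infty((0,1)^d)$, then $|\zeta w|_{q+1}\lesssim L^{-1}N_L(w)$.*

## 3 Algebraic MultiGrid

Let $\mathcal J=\{0,\dots,n'-1\}^d$ be the coarse grid, $P$ the prolongation, $R$ the restriction and $A_1$ the coarse matrix. Put
$$Z=A^{-1}-PA_1^{-1}R,\qquad CGC=ZA .$$
Since $\|A\|\asymp1$, Hackbusch's approximation property [12] states that $\|Z\|=O(1)$. In the *Galerkin case*, $R=P^H$ and $A_1=P^HAP$. Then $CGC$ is an $A$-orthogonal projector, $\|CGC\,w\|_A^2=\langle ZAw,Aw\rangle$, and the best constant in (1) is $\gamma=\|Z\|$.

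A smoothing phase has the form $S=s(A/\|f\|_\infty)$, with $s$ a real polynomial. We say that it has *strength* $M\ge1$ if
$$s(\lambda)\ge\max\{-\tfrac12,\,1-M\lambda\},\qquad s(\lambda)^2\le\frac1{1+M\lambda},\qquad0\le\lambda\le1. \tag{7}$$
The Richardson polynomial $(1-\omega\lambda)^\nu$ with $\frac12\le\omega\le\frac32$ has strength $2\omega\nu$, because $(1-t)^2(1+2t)\le1$ on $[0,\frac32]$. The fourth-kind Chebyshev smoother, given by $s(\sin^2t)=\sin((2\nu+1)t)/((2\nu+1)\sin t)$, has strength $\frac43\nu(\nu+1)$. For it the first inequality in (7) is elementary and the second is due to Lottes [14, §3.1]. The factor of the symmetric Galerkin two-grid method is $\rho_{TG}=\|CGC\,S\|_A^2$.

Now take a Galerkin hierarchy $A_i=T_{n_i}(f_i)$, $i=0,\dots,m$. Let $V_0\supset V_1\supset\dots\supset V_m$ be the ranges of the composite prolongations, and let $\Pi_i$ be the $A$-orthogonal projector onto $V_i$. Regard $S_i=s(A_i/\|f_i\|_\infty)$ as an operator on $V_i$, and set
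$$K_i=I-\Pi_i+S_i\Pi_i\quad(i<m),\qquad K_m=I-\Pi_m,\qquad E=K_m\cdots K_0 .$$
The V-cycle with presmoothing only has iteration matrix $E$. The symmetric V-cycle has iteration matrix $E^*E$, the adjoint being taken in the $A$ inner product. Its convergence factor is therefore $\rho_V=\|E\|_A^2$. Since $(I-\Pi_1)E=CGC\,S$, we have $\rho_{TG}\le\rho_V$.

## 4 Proof of the barrier

Throughout this section the transfer operators are banded. For a fixed $b\ge1$,
$$|n-2n'|\le b,\qquad P_{kj}=R_{jk}=0\quad\text{if }|k-2j|_\infty>b. \tag{8}$$
A row $k$ of $P$ is *interior* if $b\le k_r\le n-1-b$ for all $r$.

### 4.1 Arbitrary banded transfer operators

Here we assume only (8) and
$$\|P\|,\|R\|\le b,\qquad RR^H\ge b^{-1}I,\qquad\operatorname{Re}\sum_jP_{kj}\ge b^{-1}\ \text{ for interior }k. \tag{9}$$
The second condition is the matrix form of the full rank condition (24) of [1]. The third holds whenever $P$ reproduces constants away from the boundary.

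**Proposition 1** *Let $f,f_1\in\mathcal E_q$, $A=T_n(f)$ and $A_1=T_{n'}(f_1)$, and assume* (8) *and* (9). *Let $Z_L$ be the principal submatrix of $Z$ on the slab $k_1\le6L$. There are $c,L_0>0$, depending only on $f,f_1,b$, such that*
$$\|Z_L\|\ge cL^{2q-2}$$
*for all integers $L\ge L_0$ with $n\ge L^{2q+3}$. For $d=1$ it suffices that $n\ge7L$.*

*Proof* Otherwise there is a sequence of admissible data with $L\to\infty$ and $\|Z_L\|=o(L^{2q-2})$. Put $\eta=1/L$. We use the variable $\xi=\eta k_1$ on the fine grid and $\xi=2\eta j_1$ on the coarse grid. Let $h_1^{(i)}$ and $W_1$ be the objects of Lemma 1 for $f_1$. Consider the coarse profiles
$$\text{(a)}\quad v^\circ=\xi^m\quad(0\le m<2q),\qquad\qquad\text{(b)}\quad v^\circ=(2\eta)^{q+i}h_1^{(i)}(j_1)\quad(i=0,1).$$

*Step 1: $P$ maps these profiles almost to solutions of the homogeneous fine equation.* Let $v=\chi(\xi)\psi(j'/n')v^\circ$. The smooth function $\chi$ vanishes for $\xi\ge5$. In case (a) it vanishes for $\xi\le\frac14$ and equals $1$ on $[\frac12,4]$. In case (b) it equals $1$ for $\xi\le4$. The function $\psi\in C_c^\infty((0,1)^{d-1})$ equals $1$ on $[\frac14,\frac34]^{d-1}$ and is omitted if $d=1$.

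The vector $A_1v$ vanishes wherever the cutoff equals $1$ on the whole stencil. By (4), its entries are $O(L^{-2q})$. Indeed, in case (b) the last term of (4) is $O(L^{-q}(n^{-1}+\theta^L))$, and the summand $n^{-1}$ is absent for $d=1$.

The right inverse $R^+=R^H(RR^H)^{-1}$ has entries $O(\theta^{|k-2j|})$, by (8), (9) and the Neumann series. Let $g$ be the restriction of $R^+A_1v$ to the slab, and put $u=A^{-1}g$. Then
$$u-Pv=Zg+PA_1^{-1}(Rg-A_1v).$$
The vector $Rg-A_1v$ is supported in $2j_1\le6L+b$ and has entries $O(\theta^L)$. Apply (3) to $A_1$, and use $\|g\|\lesssim L^{-2q}(Ln^{d-1})^{1/2}$. It follows that $u-Pv$ has root mean square $o(\eta^2)$ on the slab. In particular, $u$ has root mean square $O(1)$ there.

*Step 2: reduction to one level.* Take weights $\omega(k')\ge0$ of sum $1$, supported in $[\frac n3,\frac{2n}3]^{d-1}$, of size $O(n^{1-d})$ and with first differences $O(n^{-d})$. Write $\bar u(k_1)=\sum_{k'}\omega(k')u_k$, and likewise $\bar g$.

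Moving the tangential shifts in $F$ onto $\omega$ shows that $T(f^\circ)\bar u-\bar g$ has root mean square $O(n^{-1})$ on $[0,3L]$. For $d=1$ this difference is zero. By the decay of $R^+$, we have $\bar g=O(\theta^L)$ on $[2L/3,3L]$ in case (a), and on $[0,3L]$ in case (b). Thus Lemma 1(ii) applies to $\bar u$ with error $o(\eta^2)$.

From now on errors are measured in root mean square on $L\le k_1\le2L$. For polynomials in $\xi$ of bounded degree, this norm is uniformly equivalent to the norm of the coefficients. Define the moments
$$\mu_l(k_1)=\frac1{l!}\sum_{k',\,j}\omega(k')P_{kj}(2j_1-k_1)^l .$$
They are bounded, and $\operatorname{Re}\mu_0\ge1/b$. If $\varpi(\xi)$ is the polynomial part of $v^\circ$, Taylor's formula and Step 1 give
$$\mu_0\varpi+\eta\mu_1\varpi'+\eta^2\mu_2\varpi''=\bar u+o(\eta^2). \tag{10}$$

*Step 3: the moments are almost polynomials.* Use (10) with $\varpi=1,\xi,\xi^2$ in turn. We obtain polynomials $m_0,m_1,m_2$ of degree at most $2q+1$ such that
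$$\eta^l\mu_l=\eta^lm_l+o(\eta^2),\qquad l=0,1,2 .$$
Their coefficients are bounded, because the $\mu_l$ are. The choice $\varpi=\xi^{2q-1}$ shows that $m_0\xi^{2q-1}$ is within $O(\eta)$ of a polynomial of degree less than $2q$. Hence $m_0=m_0(0)+O(\eta)$, and
$$|m_0(0)|\ge b^{-1}-o(1). \tag{11}$$

*Step 4: the boundary conditions do not match.* Put $X_i=\xi^{q+i}/(q+i)!$ for $i\ge-2$, and $\partial=d/d\xi$. In case (b), $\varpi=W_1(2\eta\partial)B_i(2\eta\partial)X_i$. By Lemma 1(ii), equation (10) becomes the relation between polynomials
$$(m_0+\eta m_1\partial+\eta^2m_2\partial^2)\,W_1(2\eta\partial)B_i(2\eta\partial)X_i=W(\eta\partial)\sum_{l=0}^{q-1}t_{il}B_l(\eta\partial)X_l+o(\eta^2),$$
with scalars $t_{il}$. Apply $W(\eta\partial)^{-1}$ and use the Leibniz rule. The $t_{il}$ are bounded, and for $i=0,1$ we get
$$(\tilde m_0+\eta\tilde m_1\partial+\eta^2\tilde m_2\partial^2)(X_i+4\varepsilon_i\eta^2X_{i-2})=\sum_lt_{il}(X_l+\varepsilon_l\eta^2X_{l-2})+o(\eta^2).$$
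The polynomials $\tilde m_l$ have bounded coefficients and do not depend on $i$. Moreover, $\tilde m_0=m_0W_1(0)/W(0)+O(\eta)$.

The coefficient of $X_i$ gives $t_{ii}=\tilde m_0(0)+O(\eta)$. The coefficient of $X_{i-2}$ gives
$$4\varepsilon_i\tilde m_0(0)+\tilde m_2(0)=\varepsilon_it_{ii}+o(1).$$
Therefore $\tilde m_2(0)=-3\varepsilon_i\tilde m_0(0)+o(1)$ for both $i=0$ and $i=1$. Since $\varepsilon_0\ne\varepsilon_1$, we conclude that $\tilde m_0(0)\to0$. This contradicts (11). □

**Theorem 1 (barrier)** *Let $q\ge2$, $f,f_1\in\mathcal E_q$ and $b\ge1$. There are $c,n_0>0$ such that, for $n\ge n_0$, all $P,R$ satisfying* (8) *and* (9) *obey*
$$\big\|T_n(f)^{-1}-P\,T_{n'}(f_1)^{-1}R\big\|\ge\begin{cases}c\,n^{2q-2},&d=1,\\ c\,n^{(2q-2)/(2q+3)},&d\ge2.\end{cases}$$
*Suppose further that such operators are given for infinitely many $n$, with $R=P^H$ and $P^HT_n(f)P=T_{n'}(f_1)$. Then, for $S=(I-A/\|f\|_\infty)^\nu$,*
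$$\limsup_{\nu\to\infty}\ \nu^{1/q}\sup_n\rho_{TG}>0 .$$

*Proof* The first claim is Proposition 1 with the largest admissible $L$.

Suppose that the second claim fails. Let $w$ have scale $\ell\ge2$, and take $\nu=\ell^{2q}/2$. Then $w=S\tilde w$ with $\|\tilde w\|_A\le2\|w\|_A$. Hence $\|CGC\,w\|_A\le\alpha_\ell\|w\|_A$, where $\alpha_\ell=o(1/\ell)$ does not depend on $n$. Since $q\ge2$, the sum in (6) is $o(L^{-2})$. For $g$ supported in $k_1\le6L$, (3) now gives
$$0\le\langle Zg,g\rangle=\|CGC\,A^{-1}g\|_A^2=o(L^{2q-2})\|g\|^2$$
uniformly in $n$. This contradicts Proposition 1. □

*Remark 1* In the Galerkin case the hypotheses of the Ruge–Stüben theorem [1, Theorem 1] fail as well. They require $\|w\|_A^2-\|Sw\|_A^2$ to dominate $\delta\|CGC\,w\|_A^2$ or $\delta\|CGC\,Sw\|_A^2$. By (7), either inequality implies $\gamma\lesssim M(1+\delta^{-1})$. So $\delta\to0$ as $n\to\infty$.

*Remark 2* Theorem 1 is false for $q=1$. The matrix $T_n(2-2\cos x)$ belongs to the tau algebra, and linear interpolation satisfies (1) by [1, Proposition 4].

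### 4.2 Projectors with an interior symbol

Let $p=\sum_{|k|_\infty\le b}p_ke^{\mathrm i\langle k|x\rangle}$ be nondegenerate in the sense of [1], that is,
$$\sum_{\beta\in\{0,1\}^d}|p(x+\pi\beta)|^2>0\quad\text{for all }x. \tag{12}$$
Let $\kappa\ge0$ be the least order of vanishing of $p$ at the mirror points $\pi\beta$, $\beta\ne0$. In this subsection we drop (9). We consider the Galerkin case and assume (8) together with
$$P_{kj}=p_{k-2j}\ \text{ for interior }k,\qquad P^HAP\ \text{ is a $d$-level Toeplitz matrix}. \tag{13}$$
The remaining rows of $P$ are arbitrary and may depend on $n$.

For large $n$, the central columns determine the coarse matrix:
$$A_1=T_{n'}(f_1),\qquad f_1(x)=2^{-d}\sum_\beta(|p|^2f)(x/2+\pi\beta). \tag{14}$$
By (12), $f_1\gtrsim|x|^{2q}$. All columns of $P$ have the same energy and supports of bounded diameter, so the entries of $P$ are uniformly bounded. Put
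$$\sigma=0\ \text{ if }\kappa\le q,\qquad\sigma=1\ \text{ if }\kappa=q+1,\qquad\sigma=\tfrac12\ \text{ if }\kappa\ge q+2 .$$

**Proposition 2** *For $L_0\le L\le n/8$ there are a vector $v$ and a seminorm $\Lambda$ such that $N_L(v)\lesssim1$, $\Lambda(v)\gtrsim L^{-\sigma}$ and, for all $w$ and all $\ell\ge1$,*
$$\Lambda(w)\lesssim\|CGC\,w\|_A+L^{-\sigma-1/2}\|w\|_A,\qquad\Lambda(w)\lesssim\ell^{-\sigma}N_\ell(w). \tag{15}$$

*Proof* Fix a real $\chi_0\in C_c^\infty((-1,1)^d)$ that equals $1$ on $[-\frac12,\frac12]^d$.

*The case $\kappa\le q+1$.* Choose $\beta\ne0$ at which the order $\kappa$ is attained, and $r$ with $\beta_r=1$. The polynomial
$$Y(x)=e^{\mathrm ix_r}p(x+\pi\beta)(1-e^{2\mathrm ix_r})^{q+\sigma-\kappa}$$
vanishes at $0$ to order exactly $q+\sigma$. Let $\Lambda(w)$ be the Euclidean norm of $Y(D)w$ on $2\mathbb Z^d\cap[\frac n3,\frac{2n}3]^d$.

The product $Yp$ changes sign under $x\mapsto x+\pi\beta$, so its Fourier coefficients vanish on $2\mathbb Z^d$. Thus $\Lambda$ vanishes on the range of $P$, and $\Lambda(w)=\Lambda(CGC\,w)\lesssim\|CGC\,w\|_A$. This proves (15) for $\sigma=0$. For $\sigma=1$ the second inequality follows from Lemma 2(ii), with $\zeta=1$ near the central cube.

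Take $v_k=L^{q-d/2}\chi_0((k-k^\circ)/L)$, where $k^\circ$ is the centre of $\mathcal I$. Taylor's formula gives $N_L(v)\lesssim1$ and
$$(Y(D)v)_k=L^{-\sigma-d/2}\big[(Y_0\chi_0)((k-k^\circ)/L)+O(L^{-1})\big].$$
Here $Y_0$ is a nonzero differential operator with constant coefficients, so $Y_0\chi_0\ne0$. Hence $\Lambda(v)\gtrsim L^{-\sigma}$.

*The case $\kappa\ge q+2$.* Now $p(0)\ne0$ by (12), and $f_1\in\mathcal E_q$. Let $a_1$ be the Fejér–Riesz factor of $f_1^\circ$. Let $k^\circ$ be the centre of the face $k_1=0$, and put $\chi(k)=\chi_0((k-k^\circ)/L)$. Pointwise statements below refer to a bounded enlargement of the support of $\chi$, which is far from the other faces.

Put $h_k=h^{(0)}(k_1)$ and $h^c_j=\alpha h_1^{(0)}(j_1)$, with $\alpha$ to be chosen. Set
$$e=h-Ph^c,\qquad y=Ae .$$
Since $Ah=0$ and $A_1h^c=0$, we have $P^Hy=0$, whatever the boundary rows of $P$ are.

For $\beta'\in\{0,1\}^{d-1}$ write $p_{\beta'}(e^{\mathrm it})=p(t,\pi\beta')$. For $k_1\ge3b$, the entry $(Ph^c)_k$ is the coefficient of $z^{k_1}$ in
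$$2^{1-d}\alpha\sum_{\beta'}(-1)^{\langle\beta'|k'\rangle}\frac{p_{\beta'}(z)}{(1-z^2)a_1(z^2)} .$$
The mirror zeros cancel all poles on $|z|=1$, except for a pole of order $q+1$ at $z=1$ in the term $\beta'=0$. Choose $\alpha\ne0$ so that
$$\varrho(z)=\frac1{(1-z)a(z)}-\frac{2^{1-d}\alpha\,p_0(z)}{(1-z^2)a_1(z^2)}$$
has a pole of order at most $q$ at $1$. Then $e_k=\varpi(k_1)+O(\theta^{k_1})$ with $\deg\varpi<q$, and so $y_k=O(\theta^{k_1})$. For $k_1\ge3b$ the sequence $e$ is $2$-periodic in $k'$, and its mean over a period is the coefficient of $z^{k_1}$ in $\varrho$.

We claim that $\varrho$ is not a Laurent polynomial. Consider
$$\Xi(z):=2^{1-d}\alpha\,\frac{p_0(z)a(z)}{a_1(z^2)}=1+z-(1-z^2)a(z)\varrho(z).$$
If $\varrho$ were a Laurent polynomial, the right side would give $|\Xi(e^{\mathrm it})|^2=4-t^2+O(|t|^3)$, since $q\ge2$. But by (14), $|\Xi(e^{\mathrm it})|^2$ is a constant plus $O(t^{2\kappa-2q})$, and $2\kappa-2q\ge4$. This proves the claim.

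So $e$ has nonzero mean on some fixed slice $k_1\ge3b$. For large $L$, (2) gives
$$\|\chi e\|_A^2\gtrsim L^{d-1}. \tag{16}$$

Since $P^Hy=0$, the vectors $P^H(\chi y)$ and $P^H(\chi^2y)$ have entries $O(L^{-1}\theta^{j_1})$. By (4), $A(\chi e)-\chi y$ has entries $O(L^{-q-1}+L^{-1}\theta^{k_1})$. As $e_k=O((1+k_1)^{q-1})$, we obtain
$$\langle\chi h,\chi y\rangle=\langle\chi e,\chi y\rangle+\langle h^c,P^H(\chi^2y)\rangle=\|\chi e\|_A^2+O(L^{d-2}). \tag{17}$$

Define $\Lambda(w)=L^{(1-d)/2}|\langle w,\chi y\rangle|$. By (2), $\Lambda(w)\lesssim|w|_m$ for $m=q$ and $m=q+1$. With Lemma 2(i), this gives the second inequality in (15). For the first, write $w=CGC\,w+Pw^c$, where $\|w^c\|_{A_1}\le\|w\|_A$. Inequality (2) on the coarse grid gives
$$\Lambda(Pw^c)=L^{(1-d)/2}|\langle w^c,P^H(\chi y)\rangle|\lesssim L^{-1}\|w\|_A .$$

Finally, (4) gives $A(\chi h)=g+g'$. Both terms are supported near the support of $\chi$, with $g_k=O(L^{-q})$ and $g'_k=O(L^{-1}\theta^{k_1})$. Take
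$$v=L^{-d/2}A^{-1}g=L^{-d/2}(\chi h-A^{-1}g').$$
Then $N_L(v)\lesssim1$ by (3). By (2), $\langle A^{-1}g',\chi y\rangle=O(L^{d-2})$. So (16) and (17) give $\Lambda(v)\gtrsim L^{-1/2}$. □

**Theorem 2 (order of the projector)** *Let $q\ge2$ and $f\in\mathcal E_q$. Assume* (8), (12) *and* (13), *with $R=P^H$. There are $c,C>0$, depending only on $f,p,b$, such that for every smoother of strength $M$ and every $n\ge CM^{1/(2q)}$,*
$$\rho_{TG}\ge cM^{-\sigma/q},\qquad\gamma\ge c\,n^{2q-2\sigma}.$$

*Proof* Let $\ell=M^{1/(2q)}$ and $L=K\ell$, with $K$ a large constant. Take $v$ and $\Lambda$ from Proposition 2. Since $|1-s(\lambda)|\le\min\{2,M\lambda\}$,
$$N_\ell(v-Sv)\lesssim\ell^q\|Av\|\lesssim K^{-q}.$$
By (15), $\Lambda(v-Sv)\lesssim K^{\sigma-q}L^{-\sigma}$. Hence $\Lambda(Sv)\gtrsim L^{-\sigma}$ for large $K$. The first inequality in (15) then gives $\|CGC\,Sv\|_A\gtrsim L^{-\sigma}$. Since $\|v\|_A\lesssim1$, the bound on $\rho_{TG}$ follows.

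For the bound on $\gamma$, take $L=n/8$. Then $\|CGC\,v\|_A\gtrsim n^{-\sigma}$, while $\|Av\|\lesssim n^{-q}$. □

*Remark 3* The Toeplitz requirement in (13) cannot be omitted. Take $d=1$, $f=(2-2\cos x)^q$ and $p(z)=(1+z)^{2q}$. Let the columns of $P$ be all nonzero restrictions to $\mathcal I$ of the even shifts of $(p_k)$. Then $\gamma=O(1)$.

To see this, extend $w$ by $q$ zeros on each side, and continue it so that $Fw=0$ outside $\mathcal I$. Choose a polynomial $t$ with $t(z)p(z)+t(-z)p(-z)=1$. As formal series,
$$w(z)=p(z)\big[t(z)w(z)+t(-z)w(-z)\big]+t(-z)\big[p(-z)w(z)-p(z)w(-z)\big].$$
On $\mathcal I$ the first term lies in the range of $P$, and the second has norm $O(\|Aw\|)$.

## 5 Proof of sharpness

We now take the B-spline projectors
$$p(x)=\prod_{r=1}^d(1+e^{\mathrm ix_r})^\kappa,\quad\kappa\ge q+1,\qquad n_i=2^{t-i}-\kappa+1\ge1,\quad i=0,\dots,m, \tag{18}$$
with $m\ge1$ and prolongation $(p_{k-2j})$ on every level. No column is truncated, so all Galerkin matrices are Toeplitz. Conditions (8), (9), (12) and (13) hold for a suitable $b$. For $\kappa=2q$ this is, up to scaling, the projector of [1, §6.2].

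### 5.1 Approximation property

Put $H=2^i$ and
$$\Phi(x)=\prod_{r=1}^d\Big(\frac1H\sum_{l=0}^{H-1}e^{\mathrm ilx_r}\Big)^\kappa .$$
Scaling the prolongations does not change the method. We may therefore take as a basis of $V_i$ those shifts $\varphi(\cdot-Hj)$, with $\hat\varphi=H^d\Phi$, that are supported in $\mathcal I$. The next lemma contains discrete versions of the usual inverse and direct estimates for splines.

**Lemma 3** *(i) If $v=\sum_{j\in\mathbb Z^d}c_j\varphi(\cdot-Hj)$ with $c\in\ell^2$, then*
$$\|v\|_F^2\le\|f_i\|_\infty\|c\|^2\lesssim H^{-2q}\|v\|^2 .$$

*(ii) For each $w\in\mathbb C^{\mathcal I}$ there is $v\in V_i$ with*
$$H^{-q}\|w-v\|+\|w-v\|_A\lesssim[w]_H:=\big\|\min\{1,H|x|\}\,|x|^q\hat w\big\|_{L^2}\lesssim\|w\|_A .$$

**Proposition 3** *For all $w$, all $L\ge1$ and $1\le i\le m$,*
$$\|(I-\Pi_i)w\|_A\lesssim(2^i/L)^\sigma N_L(w) \tag{19}$$
*holds with $\sigma=\frac12$. It holds with $\sigma=1$ if $\kappa=q+1$ and*
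$$f(x)=\sum_{r=1}^dc_r(2-2\cos x_r)^q,\qquad c_r>0. \tag{20}$$

*Proof* We have $\min\{1,H|x|\}^2\lesssim H^{-1}\sum_r\sum_{\tau=1}^H|e^{\mathrm i\tau x_r}-1|^2$. So the first claim follows from Lemmas 3(ii) and 2(i).

For the second claim, first let $d=1$ and $c_1=1$. The map $w\mapsto G=(I-U_1)^qw$ carries $\|\cdot\|_A$ to $\|\cdot\|$. Its range consists of the sequences on $\{0,\dots,2^t-1\}$ that are orthogonal to all polynomials $\varpi$ of degree less than $q$. It maps $V_i$ into the subspace of those that are constant on consecutive blocks of length $H$, and onto it by dimension.

Let $\mathcal M$ denote averaging over blocks, and let $\nabla$ denote differences inside the interval. A polynomial $\varpi$ is determined by its means on any $q$ consecutive blocks, with bounds uniform in $H$. Thus $\|\varpi\|\lesssim\|\mathcal M\varpi\|$. Also $\langle\mathcal MG,\mathcal M\varpi\rangle=\langle\mathcal MG-G,\varpi\rangle$. Subtracting from $\mathcal MG$ its projection onto the averaged polynomials therefore gives
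$$\|(I-\Pi_i)w\|_A\lesssim\|G-\mathcal MG\|\lesssim H\|\nabla G\| .$$

For $L\le n$ we have the interpolation inequality
$$\|\nabla G\|\lesssim L^{-1}\|G\|+L^{q-1}\|\nabla^qG\| .$$
It follows by subtracting Newton polynomials of degree less than $q$ on subintervals of length comparable to $L$. Since $\|\nabla^qG\|=\|Aw\|$, this proves (19) for $L\le n$. For $L>n$ use $n^{-1}N_n(w)\lesssim n^{q-1}\|Aw\|\le L^{-1}N_L(w)$.

Let $Q_i$ be the Euclidean projector onto $V_i$. Applying Lemma 3(ii) to $(I-\Pi_i)w$, we obtain
$$\|w-Q_iw\|\lesssim2^{i(q+1)}L^{-1}N_L(w). \tag{21}$$
For general $d$, the space $V_i$ is a tensor product, and $A$ is a sum of commuting positive definite one-dimensional operators. So (21) follows by applying the case $d=1$ in each direction. Finally write $w-Q_iw=\sum_{j<i}(Q_j-Q_{j+1})w$. By Lemma 3(i) and (21), the $j$th term has $A$-norm $O(2^jL^{-1}N_L(w))$. Summation gives (19). □

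### 5.2 Convergence of the V-cycle

**Proposition 4** *Suppose that* (19) *holds with $\sigma\in\{\frac12,1\}$ and that the smoother has strength $M$ on each level. Then $\rho_V\le C/(C+M^{\sigma/q})$, with $C$ independent of $n$, $m$ and $M$.*

*Proof* Given $w_0$, put $w_{i+1}=K_iw_i$ and $v=w_{m+1}=Ew_0$. Let
$$D_i^2=\|w_i\|_A^2-\|w_{i+1}\|_A^2,\qquad L_i=2^iM^{1/(2q)} .$$
By (7), $(1-s)^2\le3(1-s^2)$ and $M\lambda s^2\le1-s^2$. The spectral theorem on $V_i$ and Lemma 3(i) give
$$\|w_{i+1}-w_i\|_A\le\sqrt3\,D_i,\qquad|\langle w_{i+1},u\rangle_A|\lesssim D_iL_i^{-q}\|u\|\quad(u\in V_i). \tag{22}$$

Put $y_i=(I-\Pi_i)v$ and $\Gamma_i=(I+L_i^{2q}A)^{-1}$. The spectral theorem also gives
$$\|\Gamma_iy_i\|_A^2+L_i^{-2q}\|y_i-\Gamma_iy_i\|^2=\|\Gamma_i^{1/2}y_i\|_A^2 .$$
Approximate $\Gamma_iy_i$ by $g_i\in V_i$ as in Lemma 3(ii), with $g_0=y_0=0$. Since $2^i\le L_i$,
$$\delta_i:=\|g_i\|_A+L_i^{-q}\|y_i-g_i\|\lesssim\|\Gamma_i^{1/2}y_i\|_A .$$

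We have $N_{L_i}(\Gamma_i^{1/2}w)=\|w\|_A$. So (19), after taking adjoints, gives $\|\Gamma_i^{1/2}(I-\Pi_j)\|_A\lesssim(2^j/L_i)^\sigma$. The vectors $z_j=(\Pi_{j-1}-\Pi_j)v$ are mutually $A$-orthogonal, satisfy $\Pi_jz_j=0$, and $y_i=z_1+\dots+z_i$. Hence
$$\delta_i\lesssim M^{-\sigma/(2q)}\sum_{j\le i}2^{-(i-j)\sigma}\|z_j\|_A,\qquad\sum_i\delta_i^2\lesssim M^{-\sigma/q}\|v\|_A^2, \tag{23}$$
where the second bound follows from Young's inequality.

Let $u_i=\Pi_iv+g_i\in V_i$. Then $u_0=v$ and $v-u_i=y_i-g_i$. Since $v$ is $A$-orthogonal to $V_m$, telescoping gives
$$\|v\|_A^2=\langle w_{m+1},v-u_m\rangle_A=\sum_{i=1}^m\Big[\langle w_{i+1}-w_i,\,y_i-g_i\rangle_A+\langle w_i,\,u_{i-1}-u_i\rangle_A\Big].$$
In the first term $y_i$ may be dropped, because $w_{i+1}-w_i\in V_i$. In the second, $u_{i-1}-u_i$ lies in $V_{i-1}$ and has norm at most $L_i^q(\delta_{i-1}+\delta_i)$. By (22), (23) and the Cauchy–Schwarz inequality,
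$$\|v\|_A^2\le CM^{-\sigma/q}\sum_iD_i^2=CM^{-\sigma/q}\big(\|w_0\|_A^2-\|v\|_A^2\big).$$
This is the claim. □

**Theorem 3 (sharp rates)** *Let $q\ge2$, $d\ge1$ and $f\in\mathcal E_q$. Consider the V-cycle with the projectors* (18), *any number $m\ge1$ of coarse levels, and smoothers of strength $M$. Then $\rho_V$ is bounded by a constant smaller than $1$ that does not depend on $n$, $m$ or $M$. Moreover, for $n\ge CM^{1/(2q)}$:*

1. *if $\kappa\ge q+2$, and in particular for the choice $\kappa=2q$ of* [1],
$$\rho_V\asymp\rho_{TG}\asymp M^{-1/(2q)},\qquad\gamma\asymp n^{2q-1};$$
2. *if $\kappa=q+1$ and $f$ has the form* (20),
$$\rho_V\asymp\rho_{TG}\asymp M^{-1/q},\qquad\gamma\asymp n^{2q-2}.$$

*Proof* Propositions 3 and 4 give the upper bounds on $\rho_V$. Inequality (19) with $i=1$ and $L=n$, together with $N_n(w)\lesssim n^q\|Aw\|$, gives the upper bounds on $\gamma$. The lower bounds follow from Theorem 2 and $\rho_{TG}\le\rho_V$. □

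*Remark 4* Take the fourth order symbol $\sum_{r=1}^3(1-\cos x_r)^2$ of [1, §6.3] and $\nu$ Richardson steps. In the tau algebra, the projector of [1] gives the factor $O(\nu^{-1})$. For large Toeplitz matrices it gives exactly the order $\nu^{-1/4}$. Replacing its stencil $[1,4,6,4,1]$ by $[1,3,3,1]$ gives $\nu^{-1/2}$. No Galerkin method covered by Theorem 1 has a better exponent.

## 6 Conclusion

For zeros of order at least four, a Toeplitz coarse matrix of the same class is incompatible with the approximation property used for matrix algebras. This holds for all banded transfer operators that satisfy (9). For Galerkin methods the best possible exponent in the number of Richardson steps drops from $1$, the value reached in the tau algebra, to $1/q$. Among projectors with a nondegenerate interior symbol, only those of order $q+1$ can attain this exponent. The order $2q$ prescribed by the algebra theory gives, with the B-spline projector, exactly $1/(2q)$.

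Two questions remain open. For $d\ge2$ we do not know whether the first bound of Theorem 1 can be raised to $n^{2q-2}$, as Theorem 2 does for projectors with an interior symbol. We also do not know whether suitable boundary rows allow the exponent $1/q$ to be attained for every symbol in $\mathcal E_q$.

## Appendix

### Lemma 1

*Proof* (i) The matrix $T(a)^H$ annihilates polynomials of degree less than $q$, so $T(f^\circ)h^{(i)}=0$. The generating function of $h^{(i)}$ is rational, and its only pole in $|z|\le1$ is $z=1$. At $z=e^{-t}$ it equals
$$\frac{e^{t/2}}{a(e^{-t})}\,\frac{(-\partial_t)^i}{i!}\,\frac1{2\sinh(t/2)}=\frac{W(t)B_i(t)}{t^{q+i+1}},\qquad W(t)=\frac{t^qe^{t/2}}{a(e^{-t})}.$$
This identity defines $B_i$. The values of $\varepsilon_i$ follow from
$$\frac1{2\sinh(t/2)}=\frac1t-\frac t{24}+O(t^3).$$
The pole at $z=1$ contributes $\operatorname{Res}_{t=0}e^{kt}W(t)B_i(t)t^{-q-i-1}$ to the $k$th coefficient. This is the polynomial in (5). The other poles contribute $O(\theta^k)$.

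(ii) Let $v$ be the restriction of $u$ to the interval on which the bound $\delta$ holds. Since $v$ has finite support,
$$v=T(a)^{-1}T(a)^{-H}\big(T(f^\circ)v\big).$$
The vector $T(f^\circ)v$ consists of a part with root mean square $O(\delta)$ and of terms of size $O(L^{1/2})$ within bounded distance of the cut points. The $l$th coefficient of $1/a$ is a polynomial in $l$ of degree $q-1$, plus $O(\theta^l)$. Both triangular inverses therefore have norm $O(L^q)$ on $[0,4L]$, and the first part contributes $O(L^{2q}\delta)$.

On $[0,2L]$, the matrix $T(a)^{-H}$ maps the terms near $3L$ to a polynomial of degree less than $q$, up to $O(\theta^L)$. Their contribution to $v$ is thus a combination of the $h^{(i)}$, with coefficients polynomially bounded in $L$, up to $O(\theta^L)$. Now (5) applies on $[L,2L]$.

If there is also a cut at $2L/3$, then $T(a)^{-H}$ maps its terms to a vector supported in $k\le2L/3+O(1)$. On $[L,2L]$, the image of this vector under $T(a)^{-1}$ is a polynomial of degree less than $q$, up to $O(\theta^L)$. □

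### Lemma 2

*Proof* By (6), it suffices to treat $w$ of scale $\ell$ with $\|w\|_A=1$. We must prove the bound $O(\tau/\ell)$ in (i) and $O(1/\ell)$ in (ii). Put
$$\|v\|_{m,\ell}=\|(|x|+\ell^{-1})^m\hat v\|_{L^2}.$$
Then $\|w\|_{q,\ell}\lesssim1$ and $\|Aw\|\lesssim\ell^{-q}$.

Let $\zeta(k)=\zeta_0(k/n)$ with $\zeta_0\in C_c^\infty(\mathbb R^d)$. Multiplication by $\zeta$ is an integral, against a Schwartz function of $y$, of translations of $\hat w$ by $y/n$. Since $\ell\lesssim n$, such a translation changes the weight $|x|+\ell^{-1}$ by a factor $O(1+|y|)$. Moreover,
$$|f(x+y/n)-f(x)|\lesssim n^{-1}(1+|y|)^{2q}(|x|+\ell^{-1})^{2q-1}.$$
Consequently $v=\zeta w$ satisfies $\|v\|_{q,\ell}\lesssim1$, and $|\langle[F,\zeta]w,u\rangle|\lesssim n^{-1}\|u\|_{q-1,\ell}$ for all $u$. If $\zeta u$ is supported in $\mathcal I$, then
$$|\langle Fv,u\rangle|\lesssim\|Aw\|\,\|u\|+n^{-1}\|u\|_{q-1,\ell}\lesssim\ell^{-1}\|u\|_{q-1,\ell}. \tag{24}$$

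(i) For $\tau>n/4$ the claim is trivial, because $\tau/\ell\gtrsim1$. Otherwise split $w$ by two cutoffs whose sum is $1$ on $\mathcal I$, one vanishing for $k_r\ge2n/3$ and the other for $k_r\le n/3$. For the first piece $v$, the vector $u=U_r^\tau v-v$ is supported in $\mathcal I$, and $\|u\|_{q-1,\ell}\lesssim\tau$. Since $\|U_r^\tau v\|_F=\|v\|_F$, inequality (24) gives
$$\|u\|_F^2=-2\operatorname{Re}\langle Fv,u\rangle\lesssim\tau/\ell .$$
For the second piece use $U_r^{-\tau}$, which gives a difference of the same $F$-norm.

(ii) Take $u=\sum_r(2I-U_r-U_r^{-1})v$ in (24). Then $\langle Fv,u\rangle\asymp|v|_{q+1}^2$ and $\|u\|_{q-1,\ell}\lesssim|v|_{q+1}+\ell^{-1}$. Hence $|v|_{q+1}\lesssim\ell^{-1}$. □

### Lemma 3

*Proof* Let $\Omega=[-\pi/H,\pi/H)^d$ and $x^l=x+2\pi l/H$, where $l\in\mathbb Z^d$ and $-H/2<l_r\le H/2$. For $x\in\Omega$ and $l_r\ne0$, the $r$th factor of $\Phi(x^l)$ has modulus at most $(H|x_r|/(2|l_r|))^\kappa$. Since $\kappa\ge q+1$,
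$$|\Phi(x)|\asymp1,\qquad\sum_{l\ne0}(1+|l|)^{2q}|\Phi(x^l)|^2\lesssim(H|x|)^{2q+2},\qquad x\in\Omega. \tag{25}$$

(i) We have $\hat v(x)=H^d\Phi(x)\hat c(Hx)$. So (25) gives $\|v\|^2\asymp H^d\|c\|^2$ and $\|v\|_F^2\lesssim H^{d-2q}\|c\|^2$. The claim follows because $f_i$ is the symbol of the form $c\mapsto\|v\|_F^2$.

(ii) Put $\Theta=\bar\Phi\sum_{j=0}^q(1-|\Phi|^2)^j$ and define
$$\widehat{\mathcal Qw}(x)=\Phi(x)\sum_l(\Theta\hat w)(x^l).$$
Then $\mathcal Qw$ is a combination of shifts $\varphi(\cdot-Hj)$ supported within distance $O(H)$ of the support of $w$. We have $|\Theta|\lesssim|\Phi|$, so $\mathcal Q$ is uniformly bounded on $\ell^2$ by (25). On $\Omega$ we have $1-\Theta\Phi=O((H|x|)^{q+1})$.

Split $\hat w$ into its parts inside and outside $\Omega$. For the first part use the last estimate and (25). For the second use the boundedness of $\mathcal Q$ and part (i). This gives
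$$H^{-q}\|w-\mathcal Qw\|+\|w-\mathcal Qw\|_F\lesssim[w]_H .$$

Let $w_\partial$ be the restriction of $w$ to the points at distance less than $\tau$ from a face. We take $\tau=O(H)$ so large that $v=\mathcal Q(w-w_\partial)$ lies in $V_i$. On the strip $0\le k_r<\tau$ we have $w=(I-U_r^\tau)^{q+1}w$. The same holds at the opposite face with $U_r^{-\tau}$. Hence $\|w_\partial\|\lesssim H^q[w]_H$. By part (i),
$$H^{-q}\|\mathcal Qw_\partial\|+\|\mathcal Qw_\partial\|_F\lesssim[w]_H ,$$
so $v$ has the required properties. □
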